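# The Shallow Gaussian Neural Process: The Positive Semi-Definite Projection Alone Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian Neural Process (GNP; Bruinsma et al., 2021) generates predictive covariances with a convolutional network and repairs the result by projecting it onto the positive semi-definite cone. We ask what this projection can compute by itself. We prove that one *linear* convolution with an *arbitrarily small* receptive field, followed by the projection, is a universal approximator of translation-equivariant kernel maps. We also classify the nonnegative spectral maps that make one linear convolution universal: they are exactly those that are not within constant factors of a polynomial.

## 1. Introduction

The GNP (Bruinsma et al., 2021) encodes a data set as an image, applies a convolutional neural network (CNN), and projects the output onto the nearest positive semi-definite (PSD) matrix. In this design the CNN provides the expressivity, and the projection $\Pi^{\mathrm{psd}}$ only ensures that the covariance is valid. The original experiments replace the projection by a Gram product and leave the consequences open. We ask the opposite question: *if we keep the projection and remove every nonlinearity from the network, what is lost?* This leads to two contributions.

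The first is that, for approximation on compact sets, nothing is lost. Existing universality arguments for the GNP represent the covariance through an arbitrary continuous equivariant map, which a nonlinear network must then approximate (Bruinsma et al., 2021, Thm E.1; Bruinsma, 2022, Thm 4.9; see also Gordon et al., 2020). Other PSD models also rely on nonlinear features (Muzellec et al., 2021; Markou et al., 2022). Young (2026) shows that a ConvCNP without its CNN cannot represent Gaussian process (GP) posterior means, and quantifies the depth and filter support needed to approximate them. We show that a GNP needs no hidden layers and no minimum receptive field. With only two nonzero weights, it already performs exact Gaussian conditioning on data sets of every size.

The second contribution identifies the property of the projection that is responsible. The projection applies $t_+=\max(t,0)$ to the eigenvalues (Higham, 1988), much like the rectification layers of Huang and Van Gool (2017), whose expressivity is studied by Oswald and Massart (2026). The closest result we know is that one eigenvalue of an affine matrix function, selected by its index, is a universal approximator (Cook et al., 2024; see also Shtoff, 2026). The GNP has no such readout: it sees the projected matrix only through a fixed linear decoder, and its weights must form a convolution. We give a necessary and sufficient condition for a spectral map to be universal under these constraints. It is a counterpart for PSD outputs of the theorem of Leshno et al. (1993), with a strictly stronger condition than theirs.

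## 2. What the Projection Computes

App A fixes notation. Apps B to E contain the formal statements and their proofs.

**The shallow model:** Let $\mathcal X=\mathbb R^d$. Fix an encoder kernel $\psi$ and a decoder kernel $\chi$. These may be any continuous, exponentially decaying, nonzero functions $\mathcal X\to\mathbb R$, such as exponentiated quadratics (EQ) or compactly supported bumps. On the grid $Z_h=h\mathbb Z^d$, write $\psi_x=(\psi(z-x))_{z\in Z_h}$, and define $\chi_x$ likewise. The GNP encodes $D=((x_i,y_i))_{i=1}^n$ by the *source*, *density*, and *data channels*

$$
I,\qquad H_0(D)=\sum_i\psi_{x_i}\psi_{x_i}^{\mathsf T},\qquad H_1(D)=\sum_i y_i\,\psi_{x_i}\psi_{x_i}^{\mathsf T}.
$$

We replace its CNN by one linear layer:

$$
A(D)=w_{\mathrm s}*I+w_0*H_0(D)+w_1*H_1(D). \tag{1}
$$

Here $*$ is convolution on $Z_h^2$. The filters are real and finitely supported, and satisfy $w(\tau,\tau')=w(\tau',\tau)$, so $A(D)$ is symmetric. The layer has *radius* $r$ if all filters are supported in $[-r,r]^{2d}$.

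A *head* is a continuous function $g\colon\mathbb R\to[0,\infty)$ with $\inf g=0$. A *shallow GNP* with head $g$ outputs

$$
\tilde k(D)(x,x')=s\,\langle\chi_x,\;g(A(D))\,\chi_{x'}\rangle , \tag{2}
$$

where $g$ acts on the spectrum. Its parameters are the spacing $h$, the three filters, and the scale $s>0$. The head $t_+$ gives $\Pi^{\mathrm{psd}}$, and the head $t^2$ gives the Gram product. We work on the infinite grid; a sufficiently large finite grid gives the same approximation guarantees (App A).

**Conditioning with two weights:** Take $\chi=\psi$, $g=t_+$, $s=1$, and subtract the density channel from the source channel: $A(D)=I-\sigma^{-2}H_0(D)$. Let $k_0(x,x')=\langle\psi_x,\psi_{x'}\rangle$, and let $\mathbf x$ denote the context inputs. Prop E.1 shows that

$$
\tilde k(D)(x,x')=k_0(x,x')-k_0(x,\mathbf x)\,\big[k_0(\mathbf x,\mathbf x)\vee\sigma^2\big]^{-1}k_0(\mathbf x,x'), \tag{3}
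$$

where $\vee\,\sigma^2$ raises every eigenvalue below $\sigma^2$ to $\sigma^2$. This is exactly the noiseless GP posterior covariance whenever $k_0(\mathbf x,\mathbf x)\succeq\sigma^2I$. For inputs on a lattice, a small change to the encoder gives the exact noisy posterior covariance instead. The projection thus carries out the matrix inversion of GP regression.

**Universality:** The channels depend on $D$ only through the number of observations at each input and the sum of their outputs. We call a kernel map *admissible* if it uses only this information (Def A.1). This covers all permutation-invariant kernel maps on data sets with distinct inputs. It also covers the posterior covariance of every continuous, square-integrable, stationary process observed under Gaussian noise.

> **Universality of the projection (Thm D.1).** For every $r>0$, shallow GNPs with head $t_+$ and radius $r$ approximate every continuous, translation-equivariant, admissible kernel map, uniformly over compact collections of data sets and targets.

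The empty data set is allowed, so the prior covariance is included. A second projection can supply the mean, and the resulting model comes arbitrarily close to the infimum of the GNP training objective (Cor D.1).

**Mechanism:** The proof has three steps.

1. Entries of a projected matrix need not be convex in the matrix. For example,
$$
\Big[\Pi^{\mathrm{psd}}\begin{pmatrix}0&1\\1&t\end{pmatrix}\Big]_{11}=\frac1{\sqrt{t^2+4}} . \tag{4}
$$
From this bump we build every nonnegative continuous function (App B).
2. Averaging over translations gives an equivariant model with finitely many hidden coordinates (App C).
3. The layer (1) has a single output channel, so we store each hidden coordinate in its own narrow frequency band. The widths of the bands set the readout weights. The source channel pushes all other frequencies far into the negative spectrum, where the projection discards them (App D).

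**The Gram substitution:** Suppose that $\psi$ and $\chi$ are compactly supported. With a Gram product, even an arbitrary nonlinear CNN of bounded receptive field ignores observations far from the targets (Prop E.2). At a fixed receptive field, the substitution made by Bruinsma et al. (2021) therefore does limit expressivity. The projection's long range has a cost: for an observation at distance $\ell$ to have a given influence, the norm of the layer's output must grow at least linearly in $\ell/r$ (Prop E.2).

## 3. A Classification of Spectral Heads

**The role of positivity:** For diagonal matrices, $\langle e,g(A)e\rangle$ is a network with one hidden layer and nonnegative output weights. If signed weights were available, every non-polynomial $g$ would be universal (Leshno et al., 1993). With nonnegative weights, $t_+$ and $e^t$ generate only convex functions. The extra power in (4) comes from matrices that do not commute.

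One obstruction remains. Call $g$ *comparable to a polynomial* if

$$
g\le p\le Cg\quad\text{on }\mathbb R
$$

for some polynomial $p$ and constant $C$. These inequalities pass to matrices, so the output of such a head is comparable to a polynomial of bounded degree in the observed values. We prove that this is the only obstruction.

> **Classification (Thms B.1 and D.1).** Shallow GNPs with head $g$ are universal if and only if $g$ is not comparable to a polynomial. If $g\not\equiv0$ and $g(t)\to0$ as $t\to-\infty$, then they are universal at every radius $r>0$.

No smoothness, monotonicity, or growth condition is imposed on $g$. Tab 1 lists some consequences. Its last row contains non-polynomial heads that fail to be universal.

| Head $g(t)$ | Description | Universal? |
|---|---|---|
| $t_+$ | PSD projection | yes, at every radius |
| $e^t$, $\ \log(1+e^t)$, $\ t_+^2$ | exponential, softplus, squared ReLU | yes, at every radius |
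| $\lvert t\rvert^p$, $\ p>0$ | absolute power | if and only if $p$ is not an even integer |
| $t^2/(1+t^2)$ | bounded rational head | yes |
| $t^2$ | Gram product | no |
| $\max(t,t/10)^2$, $\ t^2(2+\sin t)$ | squared leaky ReLU, modulated square | no |

*Table 1: Universality of one linear convolution followed by a spectral head.*

**Mechanism:** If $g$ is not comparable to a polynomial, convex duality gives two measures that share many moments but assign very different integrals to $g$. Their Jacobi matrices have a common leading block. A single variable diagonal entry then moves between each measure and this common block, which produces a bounded function with an arbitrarily large ratio between two of its values. Such functions can be shaped into bumps. Rapidly growing heads need a separate perturbation argument.

## 4. Conclusion and Future Work

The PSD projection can supply all of the nonlinearity and all of the long-range dependence in a GNP, and comparability with a polynomial determines which other heads are universal. These are statements about expressivity. The radius is measured in input units, so a small radius may require a very fine grid and very large weights. We prove no approximation rates and make no claim about training. Useful next steps are quantitative bounds for structured ground truths and an empirical study of (3) as an initialisation.

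## Appendix A. Notation and Terminology

**Data sets and kernel maps:** The space $\mathcal D=\bigcup_{n\ge0}(\mathcal X\times\mathbb R)^n$ carries the disjoint union topology. A compact collection of data sets therefore has bounded sizes, inputs, and outputs. The data set $D+\tau$ is obtained by adding $\tau$ to every input.

A *kernel map* assigns to each $D$ a real symmetric PSD function $k(D)$ on $\mathcal X^2$. We always require joint continuity in $(D,x,x')$ and translation equivariance:

$$
k(D+\tau)(x+\tau,x'+\tau)=k(D)(x,x').
$$

Set $\mu(D)=\big(\sum_i\delta_{x_i},\ \sum_iy_i\delta_{x_i}\big)$. The three channels are functions of $\mu(D)$.

**Def A.1 (Admissibility and Universality):** A kernel map $k$ is *admissible* on a compact collection $\tilde{\mathcal D}\subseteq\mathcal D$ if $k(D)=k(D')$ for all $D,D'\in\tilde{\mathcal D}+\mathcal X$ with $\mu(D)=\mu(D')$. A family of models is *universal* if, for all such $k$ and $\tilde{\mathcal D}$, all compact $W\subseteq\mathcal X$, and all $\varepsilon>0$, it contains a model whose output satisfies

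$$
\sup_{D\in\tilde{\mathcal D}}\ \sup_{x,x'\in W}\ |k(D)(x,x')-\tilde k(D)(x,x')|<\varepsilon .
$$

**Convergence:** Limits of functions are locally uniform unless stated otherwise. For continuous $F$, the convergence $F_j\to F$ is equivalent to $F_j(p_j)\to F(p)$ for every convergent sequence $p_j\to p$.

**Operators:** The *spectral measure* of a self-adjoint $L$ at a unit vector $e$ is the probability measure $\nu$ with $\langle e,f(L)e\rangle=\int f\,d\nu$. Its Stieltjes transform is $\langle e,(L-\zeta)^{-1}e\rangle$ for $\zeta\notin\mathbb R$. Pointwise convergence of these transforms to that of a probability measure implies weak convergence.

For continuous $g$, the map $L\mapsto g(L)$ is uniformly norm continuous on bounded sets of self-adjoint operators, and it preserves strong convergence of bounded sequences. Both facts follow by approximating $g$ with polynomials.

**Truncation:** Suppose that $A(D)$ and $c_x$ are norm continuous in $D$ and $x$, and that the orthogonal projections $P_j$ converge strongly to $I$. The preceding facts give

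$$
\langle P_jc_x,\ g(P_jA(D)P_j)P_jc_{x'}\rangle\ \longrightarrow\ \langle c_x,\ g(A(D))c_{x'}\rangle . \tag{A.1}
$$

In particular, (2) is the limit of its restrictions to finite grids.

## Appendix B. Corner Functions of Affine Pencils

In this appendix, $g\colon\mathbb R\to[0,\infty)$ is any continuous function.

**Def B.1 (Corner Function):** An *affine pencil* is a map $L(\xi)=L_0+\sum_{\alpha=1}^N\xi_\alpha L_\alpha$, where the $L_\alpha$ are real symmetric matrices of a common finite size. A *corner function* of $g$ is a function $\xi\mapsto\langle e,g(L(\xi))e\rangle$, where $e$ is a real vector. Let $\mathcal F_g^N$ be the closure of the set of corner functions in the space $C_+(\mathbb R^N)$ of nonnegative continuous functions.

Direct sums and rescalings of $e$ show that $\mathcal F_g^N$ is a convex cone. It is closed under affine substitutions. By Riemann sums, it is also closed under convolution with compactly supported finite nonnegative measures. Pencils of size one give $g\in\mathcal F_g^1$.

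### B.1. Reduction to a Single Bump

**Lem B.1 (Composition):** If $f\in\mathcal F_g^1$, then $\mathcal F_f^N\subseteq\mathcal F_g^N$.

**Proof.** Suppose first that $f(t)=\langle e',g(L_0'+tL_1')e'\rangle$. Diagonalising $L(\xi)$ gives

$$
\langle e,f(L(\xi))e\rangle=\big\langle e'\otimes e,\ g\big(L_0'\otimes I+L_1'\otimes L(\xi)\big)\,e'\otimes e\big\rangle ,
$$

and the pencil on the right is affine in $\xi$. For general $f$, approximate $f$ on an interval that contains the spectra of $L(\xi)$ for all $\xi$ in a given compact set. ∎

For $0<\eta<1$, call a nonnegative function $F$ *$\eta$-concentrated* if

$$
\int_{\eta<|t|<1}F(t)\,dt<\eta\int_{-1}^1F(t)\,dt .
$$

This is an open condition in $L^1[-1,1]$.

**Lem B.2 (Bumps Suffice):** If $\mathcal F_g^1$ contains an $\eta$-concentrated function for every $\eta$, then $\mathcal F_g^N=C_+(\mathbb R^N)$ for every $N$.

**Proof.** Normalise these functions $F_\eta$ so that $\int_{-1}^1F_\eta=1$. Let $f\in C_+(\mathbb R)$ be supported in $[-\frac12,\frac12]$. Then $f*F_\eta\in\mathcal F_g^1$. For $|t|\le\frac12$,

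$$
(f*F_\eta)(t)=\int_{-1}^1f(t-u)F_\eta(u)\,du ,
$$

which converges uniformly to $f(t)$ as $\eta\to0$. Rescaling the variable and inserting a cutoff gives $\mathcal F_g^1=C_+(\mathbb R)$.

Next, let $L(\xi)=\left(\begin{smallmatrix}0&\xi^{\mathsf T}\\ \xi&0\end{smallmatrix}\right)$, and let $e_0$ be the first basis vector. Since $L(\xi)^2e_0=|\xi|^2e_0$, every even $f$ satisfies $\langle e_0,f(L(\xi))e_0\rangle=f(|\xi|)$. By Lem B.1, $\mathcal F_g^N$ contains a compactly supported radial approximate identity. Convolving it with compactly supported members of $C_+(\mathbb R^N)$ finishes the proof. ∎

**Prop B.1 (The Projection):** $\mathcal F^N_{t_+}=C_+(\mathbb R^N)$.

**Proof.** The matrix in (4) has one positive eigenvalue, $\lambda=(t+\sqrt{t^2+4})/2$, with eigenvector $(1,\lambda)$. The corner of its positive part is thus $\lambda/(1+\lambda^2)=(t^2+4)^{-1/2}$.

Substitute $Tt$ for $t$ and let $T\to\infty$. The integral over $[-1,1]$ is asymptotic to $2T^{-1}\log T$, whereas the integral over $\eta<|t|<1$ is at most $2T^{-1}\log(1/\eta)$. Lem B.2 applies. ∎

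A reader interested only in the projection can now move to App C.

### B.2. General Heads

We use the classical link between Jacobi matrices and Gaussian quadrature (Golub and Welsch, 1969). We also borrow two ideas: realising rational functions as Schur complements (see Helton et al., 2006), and generating effective interactions by separating scales (Kempe et al., 2006).

**Lem B.3 (Matching Moments):** Suppose that $g$ is not comparable to a polynomial. For every $n\in\mathbb N$ and $C\ge1$, there are finitely supported nonnegative measures $\nu_0,\nu_1$ with equal moments of orders $0,\dots,n$ such that $\int g\,d\nu_1>C\int g\,d\nu_0$.

**Proof.** Suppose not. Let $M\subseteq\mathbb R^{n+1}$ be the convex cone of moment vectors of finitely supported nonnegative measures. For $v\in M$, define

$$
\phi_-(v)=\sup\int g\,d\nu,\qquad \phi_+(v)=C\inf\int g\,d\nu ,
$$

where $\nu$ ranges over such measures with moment vector $v$. Then $\phi_-$ is concave, $\phi_+$ is convex, and $0\le\phi_-\le\phi_+<\infty$ on $M$.

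If a finite concave function lies below a finite convex function on the same convex subset of a Euclidean space, then some affine function lies between them (Rockafellar, 1970, Thm 31.1). Evaluating this affine function at the moments of $\lambda\delta_t$ gives a polynomial $p$ and a constant $b$ with

$$
\lambda g(t)\le\lambda p(t)+b\le C\lambda g(t)\qquad\text{for all }\lambda>0,\ t\in\mathbb R .
$$

Letting $\lambda\to\infty$ yields $g\le p\le Cg$, a contradiction. ∎

**Prop B.2 (Slow Growth):** Suppose that $g$ is not comparable to a polynomial and that $\int_{-T}^Tg=O(T^\beta)$ as $T\to\infty$ for some $\beta>0$. Then $\mathcal F_g^1$ contains an $\eta$-concentrated function for every $\eta$.

**Proof.** Put $C=2/\eta^2$ and fix an integer $m$ with $2m>\beta$.

*Step 1: a bounded function with two very different values.* By Lem B.3, there are $\nu_0,\nu_1$ with equal moments up to order $2m$ and $\int g\,d\nu_1>C^2\int g\,d\nu_0$. After adding a small common measure and normalising, we may assume that both are probability measures with at least $m+1$ atoms.

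Let $g_\delta\in\mathcal F_g^1$ be the convolution of $g$ with the uniform distribution on $[-\delta,\delta]$. For small $\delta$, the strict inequality also holds for $g_\delta$. Moreover, $g_\delta(t)=O(|t|^\beta)$ as $|t|\to\infty$.

Let $J_i$ be the tridiagonal matrix of multiplication by the variable on $L^2(\nu_i)$, in the basis $e_0,e_1,\dots$ of orthonormal polynomials. Its spectral measure at $e_0$ is $\nu_i$. The block with indices $0,\dots,m-1$ depends only on moments of order below $2m$, so it is the same matrix $J^\circ$ for $i=0,1$. Let $\nu_{i,t}$ be the spectral measure of $J_i+te_me_m^{\mathsf T}$ at $e_0$, and set

$$
F_i(t)=\int g_\delta\,d\nu_{i,t}.
$$

By Lem B.1, $F_i\in\mathcal F_g^1$.

In the continued fraction for the Stieltjes transform of $\nu_{i,t}$, the parameter $t$ is added to the denominator with index $m$. As $|t|\to\infty$, the fraction therefore converges to the one for $J^\circ$. Hence $\nu_{i,t}$ converges weakly to the spectral measure of $J^\circ$ at $e_0$.

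Tridiagonality gives $(J_i+te_me_m^{\mathsf T})^me_0=J_i^me_0$, so the moment of order $2m$ of $\nu_{i,t}$ does not depend on $t$. Since $2m>\beta$, the function $g_\delta$ is uniformly integrable with respect to these measures. Thus $F_0$ and $F_1$ are bounded and have a common limit $\gamma$ at $\pm\infty$.

Because $F_1(0)>C^2F_0(0)$, either $F_1(0)>C\gamma$ or $\gamma>CF_0(0)$. In both cases we obtain a bounded $F\in\mathcal F_g^1$ and points $u,v\in\mathbb R$ with $F(u)>CF(v)$.

*Step 2: shaping it into a bump.* Choose a continuous $q$ that equals $u$ on $[-\eta/2,\eta/2]$ and equals $v$ for $|t|\ge\eta$. Then $F\circ q$ is $\eta$-concentrated, because $2F(v)<\eta^2F(u)$.

The functions $1/(t_0-t)$ with $t_0>1$ span a dense subspace of $C[-1,1]$: expanding at $t_0=\infty$ shows that any annihilating measure has zero moments. We may therefore keep $F\circ q$ $\eta$-concentrated while taking

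$$
q(t)=\sum_{j=1}^n\frac{\gamma_j}{t_j-t},\qquad t_j>1,\quad\gamma_j\ne0 .
$$

Let $L_T(t)$ have the entries $L_{0j}=L_{j0}=T$ and $L_{jj}=T^2(t-t_j)/\gamma_j$ for $1\le j\le n$, and zeros elsewhere. For $|t|\le1$ and $\zeta\notin\mathbb R$, as $T\to\infty$,

$$
\langle e_0,(L_T(t)-\zeta)^{-1}e_0\rangle=\Big(-\zeta-\sum_j\frac{T^2}{T^2(t-t_j)/\gamma_j-\zeta}\Big)^{-1}\longrightarrow\frac1{q(t)-\zeta}.
$$

The spectral measure thus converges weakly to $\delta_{q(t)}$. Since $F$ is bounded and continuous, $\langle e_0,F(L_T(t))e_0\rangle\to F(q(t))$ pointwise and boundedly on $[-1,1]$. These functions belong to $\mathcal F_g^1$ by Lem B.1, and they are $\eta$-concentrated for large $T$. ∎

**Prop B.3 (Fast Growth):** If $\int_{-T}^Tg$ is not $O(T^\beta)$ for any $\beta$, then $\mathcal F_g^1$ contains an $\eta$-concentrated function for every $\eta$.

**Proof.** Reflecting $g$ does not change $\mathcal F_g^1$, so we may assume that $\Gamma(T)=\int_0^Tg$ is not polynomially bounded. The function $G(t)=\int_0^1g(\lambda t)\,d\lambda$ belongs to $\mathcal F_g^1$ and equals $\Gamma(t)/t$ for $t>0$. Choose an even $m$ with

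$$
6\int_{\eta<|t|<1}(1-t^2)^m\,dt<\eta\int_{-1}^1(1-t^2)^m\,dt , \tag{B.1}
$$

and put $\epsilon(T)=\Gamma(T)^{-1/(4m)}$.

*Step 1: a regular point of growth.* We claim that there are arbitrarily large $T$ with

$$
\Gamma(T)\ge(T-1)^{4m+3},\qquad\Gamma(T+\epsilon(T))\le2\Gamma(T). \tag{B.2}
$$

This is the argument of Borel's growth lemma. Start at a large $T_0$ with $\Gamma(T_0)\ge T_0^{4m+3}$. While the second inequality fails at $T_j$, set $T_{j+1}=T_j+\epsilon(T_j)$. Each step at least doubles $\Gamma$, so $\epsilon(T_j)\le2^{-j/(4m)}\epsilon(T_0)$. For large $T_0$, all $T_j$ therefore lie in $[T_0,T_0+1]$. Since $\Gamma$ is bounded on this interval, the iteration stops, and its last point satisfies (B.2).

*Step 2: a chain of weak couplings.* For such $T$, write $\epsilon=\epsilon(T)\le1$. Let $L(t)$ be the symmetric tridiagonal matrix indexed by $0,\dots,m$ with diagonal $(T,0,\dots,0)$ and off-diagonal entries alternating between $\frac\epsilon2(1+t)$ and $\frac\epsilon2(1-t)$. For $|t|\le1$, its off-diagonal part has norm at most $\epsilon$. Its largest eigenvalue $\lambda$ thus lies in $[T,T+\epsilon]$, and the others lie in $[-1,1]$.

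Let $v$ be a unit eigenvector for $\lambda$, and let $L'$ be the block with indices $1,\dots,m$. Solving the eigenvalue equation on this block gives

$$
v_m=v_0\,\frac{(\epsilon/2)^m(1-t^2)^{m/2}}{\det(\lambda-L')} .
$$

As $T\to\infty$, we have $v_0^2\to1$ and $\det(\lambda-L')/T^m\to1$, uniformly for $|t|\le1$.

The function $F(t)=\langle e_m,G(L(t))e_m\rangle$ belongs to $\mathcal F_g^1$ by Lem B.1. On $[-1,1]$, it equals $G(\lambda)v_m^2$ plus a nonnegative term bounded by $\max_{[-1,1]}G$. By (B.2), $G(\lambda)/G(T)\in[T/(T+1),2]$, and

$$
M_T:=G(T)\Big(\frac{\epsilon}{2T}\Big)^{2m}=\frac{\Gamma(T)^{1/2}}{4^mT^{2m+1}}\longrightarrow\infty .
$$

For large $T$ we therefore have, uniformly on $[-1,1]$,

$$
\tfrac12(1-t^2)^m\le F(t)/M_T\le3(1-t^2)^m+o(1).
$$

By (B.1), $F$ is eventually $\eta$-concentrated. ∎

**Lem B.4 (The Obstruction):** If $g$ is comparable to a polynomial, then there is a constant $C_g$ with the following property. For all bounded self-adjoint operators $L_0,L_1$ on any Hilbert space and every vector $e$, the function $F(t)=\langle e,g(L_0+tL_1)e\rangle$ satisfies $F(1)\le C_g\max_{[-1,0]}F$.

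**Proof.** Let $g\le p\le Cg$. Then $P(t)=\langle e,p(L_0+tL_1)e\rangle$ is a polynomial of degree at most $\deg p$, and $F\le P\le CF$. On this finite-dimensional space of polynomials, evaluation at $1$ is bounded with respect to the supremum norm on $[-1,0]$. ∎

**Thm B.1 (Classification for Pencils):** Let $g\colon\mathbb R\to[0,\infty)$ be continuous and let $N\ge1$. Then $\mathcal F_g^N=C_+(\mathbb R^N)$ if and only if $g$ is not comparable to a polynomial.

**Proof.** Sufficiency follows from Props B.2 and B.3 and Lem B.2. If $g$ is comparable to a polynomial, then Lem B.4 shows that $\xi\mapsto(\xi_1)_+$ is not in $\mathcal F_g^N$. ∎

## Appendix C. Equivariant Pencils

We next incorporate translation equivariance. Averaging over a compact group is a standard way to do this (see Yarotsky, 2018). Here we must check that the average can be written with a single application of $g$.

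**Def C.1 (Equivariant Pencil):** An *equivariant pencil* consists of a strongly continuous unitary representation $(U_x)_{x\in\mathcal X}$ on a complex Hilbert space, a vector $c$, and bounded self-adjoint operators $C,B_0,B_1$ such that $C$ commutes with every $U_x$. Its *output* is

$$
\kappa(D)(x,x')=\langle U_xc,\ g(L(D))\,U_{x'}c\rangle,\qquad L(D)=C+\sum_iU_{x_i}(B_0+y_iB_1)U_{x_i}^* .
$$

It is *finite* if the Hilbert space is finite dimensional.

The output of a direct sum of equivariant pencils is the sum of their outputs.

**Lem C.1 (Averaging Formula):** Let $k$ be admissible on $\tilde{\mathcal D}$, let $W$ be compact, and let $\varepsilon>0$. Then there exist

- a torus $\mathbb T=\mathbb R^d/\Lambda\mathbb Z^d$ with uniform probability measure $du$,
- features $\xi_\alpha(D)=\sum_iy_i^{l_\alpha}\varphi_\alpha(x_i)$ for $1\le\alpha\le N$, with $l_\alpha\in\{0,1\}$ and $\varphi_\alpha\in C(\mathbb T,\mathbb R)$, and
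- finitely many functions $\rho_j\in C_+(\mathbb R^N)$ and $c_j\in C(\mathbb T,\mathbb R)$

such that, for all $D\in\tilde{\mathcal D}$ and $x,x'\in W$,

$$
\Big|k(D)(x,x')-\sum_j\int_{\mathbb T}\rho_j(\xi(D-u))\,c_j(x-u)\,c_j(x'-u)\,du\Big|<\varepsilon . \tag{C.1}
$$

**Proof.** Let $[-R,R]^d$, with $R>0$, contain $W$ and all inputs in $\tilde{\mathcal D}$. Tile $\mathcal X$ by the translates of $Q=[-\Lambda/2,\Lambda/2)^d$ under $\Lambda\mathbb Z^d$. Write $[x]$ for the representative of $x$ in $Q$, and $[D]$ for the data set with every input reduced in this way.

Choose a continuous periodic $\theta\colon\mathcal X\to[0,1]$ that is $0$ within $\ell^\infty$-distance $2R$ of the cell walls and $1$ beyond distance $2R+1$. Put $\Theta(D)=\prod_i\theta(x_i)$. For $D\in\tilde{\mathcal D}+\mathcal X$, define

$$
k_\Lambda(D)(x,x')=\Theta(D)\,\theta(x)\theta(x')\;k([D])([x],[x']).
$$

This is a continuous PSD function on $\mathbb T^2$. It depends continuously on $D$, because the prefactor vanishes near the discontinuities of the reduction.

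If $\theta$ is nonzero on a set of $\ell^\infty$-diameter at most $2R$, then that set lies in one cell. Equivariance therefore gives, for $D\in\tilde{\mathcal D}$ and $x,x'\in W$,

$$
k_\Lambda(D-u)(x-u,x'-u)=\Theta(D-u)\,\theta(x-u)\theta(x'-u)\;k(D)(x,x'). \tag{C.2}
$$

The number of cutoff factors is bounded, and each equals $1$ outside a set of $u$ of measure $O(1/\Lambda)$. Fix $\Lambda$ so large that the average of (C.2) over $u$ is uniformly within $\varepsilon/2$ of $k(D)(x,x')$.

Let $\Xi(D)\in\mathbb R^{\mathbb N}$ list all features $\sum_iy_i^l\varphi(x_i)$, where $l\in\{0,1\}$ and $\varphi$ ranges over the real trigonometric basis of $\mathbb T$. Suppose that $D,D'\in\tilde{\mathcal D}+\mathcal X$ satisfy $\Xi(D)=\Xi(D')$. Then $\mu([D])=\mu([D'])$, and hence $\Theta(D)=\Theta(D')$. If this value is nonzero, then $[D]$ and $[D']$ are translates of $D$ and $D'$, so admissibility gives $k([D])=k([D'])$. In either case, $k_\Lambda(D)=k_\Lambda(D')$.

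The map $(D,u)\mapsto\Xi(D-u)$ is continuous on the compact space $\tilde{\mathcal D}\times\mathbb T$, so it is a quotient map onto its compact image $\mathcal Z$. Thus $k_\Lambda$ defines a continuous map from $\mathcal Z$ to the PSD functions in $C(\mathbb T^2)$.

A partition of unity on $\mathcal Z$ approximates this map uniformly by a finite sum of fixed PSD functions with nonnegative continuous coefficients. Mercer's theorem approximates each fixed function uniformly by a finite sum of terms $c(x)c(x')$. The Stone–Weierstrass theorem approximates the square root of each coefficient by a polynomial in finitely many coordinates. Making the total error less than $\varepsilon/2$ and averaging over $u$ gives (C.1). ∎

**Prop C.1 (Finite Equivariant Pencils are Universal):** Suppose that $\mathcal F_g^N=C_+(\mathbb R^N)$ for every $N$. Then finite equivariant pencils are universal.

**Proof.** By taking direct sums, it suffices to approximate one term of (C.1). The features $\xi(D-u)$ range over a compact set, so we may assume that

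$$
\rho_j(\xi)=\Big\langle e,\ g\Big(L_0+\sum_\alpha\xi_\alpha L_\alpha\Big)e\Big\rangle
$$

for matrices of some size $m$. Put $b_l(x)=\sum_{\alpha:\,l_\alpha=l}\varphi_\alpha(x)L_\alpha$.

On $L^2(\mathbb T,\mathbb C^m)$, let $(U_x\phi)(u)=\phi(u-x)$. Let $C$ be multiplication by $L_0$, let $B_l$ be multiplication by $b_l(-u)$, and let $c(u)=c_j(-u)e$. Then $L(D)$ is multiplication by $L_0+\sum_\alpha\xi_\alpha(D-u)L_\alpha$, and $(U_xc)(u)=c_j(x-u)e$. The output is therefore exactly the required term.

The projections onto finitely many Fourier modes commute with $U$ and $C$. Compressing to their ranges gives finite equivariant pencils, whose outputs converge by (A.1). ∎

## Appendix D. Implementation by One Convolution

It remains to implement a finite equivariant pencil with (1) and (2). We treat two regimes together.

- In the *unrestricted regime*, $g$ is any head and the filters may have any finite support.
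- In the *local regime*, $g(t)\to0$ as $t\to-\infty$ and the radius $r>0$ is prescribed.

A hat denotes the unitary Fourier transform on $L^2(\mathbb R^d)$, and $M_x$ denotes multiplication by $e^{-\mathrm i\omega\cdot x}$. By exponential decay, $\hat\psi$ and $\hat\chi$ are real analytic, so they are nonzero almost everywhere.

Let $S=-S$ be a finite union of disjoint closed balls, and let $P_S$ be multiplication by its indicator. A *band symbol* is an even function $a$ that takes a constant real value on each ball and a constant value $a_\infty$ outside $S$. We identify $a$ with multiplication by $a$. In the unrestricted regime, $a_\infty\in\mathbb R$. In the local regime, $a_\infty=-\infty$, and for bounded self-adjoint $B$ we define

$$
g(a+B):=g(a|_S+P_SBP_S)\oplus0\quad\text{on }L^2(S)\oplus L^2(S^{\mathsf c}). \tag{D.1}
$$

### D.1. The Filters

The local regime uses the fact that narrow filters can have an almost arbitrary response on a bounded set of frequencies. This is the phenomenon behind superoscillations (Berry, 1994).

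**Lem D.1 (Data Filters):** Let $u\in L^2(S)$. Consider finite complex combinations $f=\sum_\tau\alpha(\tau)\psi(\cdot-\tau)$, where the $\tau$ have dyadic rational coordinates. Then $\|\hat f-u\|$ can be made arbitrarily small. If only $\tau\in[-r,r]^d$ are allowed, then $\|P_S\hat f-u\|$ can be made arbitrarily small.

**Proof.** Suppose that $\phi\in L^2(\mathbb R^d)$ is orthogonal to every $M_\tau\hat\psi$. Then the Fourier transform of the integrable function $\bar\phi\hat\psi$ vanishes on a dense set. Hence $\bar\phi\hat\psi=0$, and so $\phi=0$. If $\phi$ is supported in $S$, this Fourier transform is entire, so its vanishing on a dense subset of $[-r,r]^d$ already suffices. ∎

**Lem D.2 (Source Filters):** For every band symbol $a$, there are negative powers of two $h_j\to0$ and real, even trigonometric polynomials

$$
a_j(\omega)=\sum_{\tau\in Z_{h_j}}t_j(\tau)e^{-\mathrm i\omega\cdot\tau}
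$$

with the following property: if bounded self-adjoint operators $B_j$ converge to $B$ in norm, then $g(a_j+B_j)\to g(a+B)$ strongly. In the local regime, every $t_j$ is supported in $[-r,r]^d$.

**Proof.** *Construction in the unrestricted regime.* Take $h_j=2^{-j}$. Let $a_j$ be a Fejér mean of $a$ on $[-\pi/h_j,\pi/h_j]^d$ whose $L^2$-error on this cube is at most $2^{-j}$. These functions are uniformly bounded and converge to $a$ almost everywhere.

*Construction in the local regime.* Extend $a|_S$ to a bounded, continuous, even function $\tilde a$. Choose an even real polynomial $q_j$ that is within $1/j$ of $\tilde a-j\operatorname{dist}(\cdot,S)$ on $\{|\omega|\le2j\}$. Set

$$
p_j(\omega)=q_j(\omega)-(|\omega|/j)^{2N_j},
$$

where the integer $N_j\ge1$ is so large that $p_j\le0$ on $\{|\omega|\ge2j\}$. The $p_j$ have a common upper bound and converge pointwise to $a$.

Put $a_j(\omega)=p_j(\sin(h_j\omega)/h_j)$, with the sine applied to each coordinate. Choose $h_j\le2^{-j}$ so small that $h_j\deg p_j\le r$ and $|a_j-p_j|\le1/j$ on $\{|\omega|\le j\}$. Then $t_j$ has the required support, the $a_j$ have a common upper bound, and $a_j\to a$ pointwise.

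*Convergence.* Fix $\zeta$ with $|\operatorname{Im}\zeta|>2\sup_j\|B_j\|$. By bounded convergence, $R_j=(a_j-\zeta)^{-1}$ converges strongly to $R=(a-\zeta)^{-1}$, which we interpret as $0$ where $a=-\infty$. The Neumann series converges uniformly in $j$, so

$$
(a_j+B_j-\zeta)^{-1}=\sum_{n\ge0}R_j(-B_jR_j)^n\ \longrightarrow\ \sum_{n\ge0}R(-BR)^n\quad\text{strongly}.
$$

The limit is the resolvent of $a+B$, interpreted as in (D.1) in the local regime.

The functions $f\in C_0(\mathbb R,\mathbb C)$ for which $f(a_j+B_j)\to f(a+B)$ strongly form a closed algebra. This algebra contains $(t-\zeta)^{-1}$ and its conjugate, so it is all of $C_0$ by the Stone–Weierstrass theorem. In the unrestricted regime, all spectra lie in a common bounded interval. In the local regime, they lie in a common half-line $(-\infty,b]$. In both cases, $g$ agrees on that set with a member of $C_0$. ∎

### D.2. Hidden Coordinates as Frequency Bands

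**Prop D.1 (Implementation):** Let $\kappa$ be the output of a finite equivariant pencil with head $g$. Then $\operatorname{Re}\kappa$ is a limit of outputs of shallow GNPs with head $g$. In the local regime, these can be taken to have radius $r$.

**Proof.** Fix a compact set of triples $(D,x,x')$. Each of the following steps is performed with all earlier choices fixed, and introduces an arbitrarily small uniform error on this set.

*Step 1: normal form.* Choose an orthonormal basis $e_1,\dots,e_n$ that diagonalises both $U$ and $C$:

$$
U_xe_v=e^{-\mathrm i\omega_v\cdot x}e_v,\qquad Ce_v=\lambda_ve_v .
$$

The output depends continuously on the frequencies $\omega_v$ and on the coordinates $c_v$ of $c$. After a small perturbation, the $2n$ points $\pm\omega_v$ are distinct, $\hat\chi(\omega_v)\ne0$, and $c_v\ne0$. Multiplying the basis vectors by phases, we may also assume that $c_v/\hat\chi(\omega_v)>0$.

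Take the direct sum with the complex conjugate pencil, indexed by $-1,\dots,-n$, and divide the readout vector by $\sqrt2$. The new output is $\operatorname{Re}\kappa$. For the new pencil,

$$
\omega_{-v}=-\omega_v,\qquad\lambda_{-v}=\lambda_v,\qquad c_{-v}=\bar c_v,\qquad(B_l)_{-v,-v'}=\overline{(B_l)_{vv'}} . \tag{D.2}
$$

Since $\chi$ is real, $c_v/\hat\chi(\omega_v)>0$ holds for all $2n$ indices.

*Step 2: narrow bands.* Let $S_v$ be the closed ball with centre $\omega_v$ and volume $\delta\,(c_v/\hat\chi(\omega_v))^2$. For small $\delta>0$, these balls are disjoint, and $S_{-v}=-S_v$. Let $S$ be their union, let $a=\lambda_v$ on $S_v$, and let $u_v=|S_v|^{-1/2}\mathbf 1_{S_v}$.

The map $V\colon e_v\mapsto u_v$ is an isometry with $aV=VC$. As $\delta\to0$, uniformly for bounded $x$,

$$
\|M_xV-VU_x\|\to0,\qquad\|\delta^{-1/2}P_SM_x\hat\chi-VU_xc\|\to0 . \tag{D.3}
$$

For a linear map $E\colon\mathbb C^{2n}\to L^2(\mathbb R^d)$, write

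$$
B_E(D)=\sum_iM_{x_i}E\,(B_0+y_iB_1)\,E^*M_{x_i}^* .
$$

On $L^2(S)$, the operator $a+B_V(D)$ is within $o(1)$ in norm of $L'(D)=a+V(L(D)-C)V^*$. Both are bounded uniformly in $\delta$. Since $L'(D)V=VL(D)$, we have $V^*g(L'(D))V=g(L(D))$. Together with (D.3), this gives

$$
\delta^{-1}\big\langle P_SM_x\hat\chi,\ g(a+B_V(D))\,P_SM_{x'}\hat\chi\big\rangle_{L^2(S)}\ \longrightarrow\ \operatorname{Re}\kappa(D)(x,x'). \tag{D.4}
$$

Fix a small $\delta$.

*Step 3: the remaining frequencies.* Extend $a$ to a band symbol, and consider

$$
\delta^{-1}\big\langle M_x\hat\chi,\ g(a+B_E(D))\,M_{x'}\hat\chi\big\rangle_{L^2(\mathbb R^d)} . \tag{D.5}
$$

For $E=V$, this equals the left-hand side of (D.4) in the local regime. In the unrestricted regime, the two differ by at most $\delta^{-1}g(a_\infty)\|\chi\|_2^2$. Since $\inf g=0$, we can make this arbitrarily small by choosing $a_\infty$.

The expression (D.5) is continuous in $E$. In the local regime, it depends only on $P_SE$. By Lem D.1, we may therefore replace $V$ by a map

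$$
E\colon e_v\mapsto\hat f_v,\qquad f_v=\sum_\tau\alpha_v(\tau)\psi(\cdot-\tau),
$$

with finitely many dyadic $\tau$, all in $[-r,r]^d$ in the local regime. Since $u_{-v}(\omega)=\overline{u_v(-\omega)}$, we can take $\alpha_{-v}=\bar\alpha_v$.

*Step 4: the grid.* Take $h=h_j$ and $t_j$ from Lem D.2, with $j$ so large that $Z_h$ contains every $\tau$ from Step 3. Define $s=h^d/\delta$ and

$$
\begin{aligned}
w_{\mathrm s}(\tau,\tau')&=\tfrac12\big(t_j(\tau)\mathbf 1_{\tau'=0}+t_j(\tau')\mathbf 1_{\tau=0}\big),\\
w_l(\tau,\tau')&=h^d\sum_{v,v'}(B_l)_{vv'}\,\alpha_v(\tau)\,\overline{\alpha_{v'}(\tau')},\qquad l=0,1.
\end{aligned}
$$

The sequence $t_j$ is real and even. The filters $w_l$ are Hermitian because $B_l$ is, and they are real by (D.2). These parameters thus define a shallow GNP, which has radius $r$ in the local regime. Its linear layer outputs

$$
A(D)(z,z')=t_j(z-z')+h^d\sum_i\sum_{v,v'}(B_0+y_iB_1)_{vv'}\,f_v(z-x_i)\,\overline{f_{v'}(z'-x_i)} .
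$$

Let $\Omega_h=[-\pi/h,\pi/h]^d$, and define the unitary map $\Phi_h\colon\ell^2(Z_h)\to L^2(\Omega_h)\subseteq L^2(\mathbb R^d)$ by

$$
(\Phi_hu)(\omega)=(2\pi)^{-d/2}h^{d/2}\,\mathbf 1_{\Omega_h}(\omega)\sum_zu(z)e^{-\mathrm i\omega\cdot z}.
$$

If $f$ is continuous and exponentially decaying, $h\to0$, and $x_h\to x$, then

$$
h^{d/2}\,\Phi_h\big(f(\cdot-x_h)|_{Z_h}\big)\longrightarrow M_x\hat f\quad\text{in }L^2(\mathbb R^d). \tag{D.6}
$$

Indeed, Riemann sums give both pointwise convergence and convergence of the norms.

Under $\Phi_h$, the operator $A(D)$ becomes the restriction of $a_j+B^{(j)}(D)$ to the invariant subspace $L^2(\Omega_h)$. Here $B^{(j)}(D)$ is $B_E(D)$ with every $M_{x_i}\hat f_v$ replaced by its discrete version from (D.6).

Now let $(D_j,x_j,x_j')\to(D,x,x')$. By (D.6), $B^{(j)}(D_j)\to B_E(D)$ in norm, and the vectors $h^{d/2}\Phi_h\chi_{x_j}$ and $h^{d/2}\Phi_h\chi_{x_j'}$ converge to $M_x\hat\chi$ and $M_{x'}\hat\chi$. By Lem D.2, the outputs (2) at these points converge to (D.5). Since (D.5) is continuous in $(D,x,x')$, the convergence is locally uniform. ∎

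### D.3. Universality

**Thm D.1 (Shallow GNPs):** Fix $d\ge1$, continuous, exponentially decaying, nonzero functions $\psi,\chi\colon\mathbb R^d\to\mathbb R$, and a head $g$.

(i) Shallow GNPs with head $g$ are universal if and only if $g$ is not comparable to a polynomial.

(ii) If $g\not\equiv0$ and $g(t)\to0$ as $t\to-\infty$, then shallow GNPs with head $g$ and radius $r$ are universal for every $r>0$. In particular, this holds for $\Pi^{\mathrm{psd}}$.

**Proof.** Sufficiency in (i) follows from Thm B.1 and Props C.1 and D.1, because taking real parts cannot increase the error for a real target. The same results give (ii): a polynomial that vanishes at $-\infty$ is zero, so the head in (ii) is not comparable to a polynomial.

For necessity, let $k(D)(x,x')=(\sum_iy_i)_+$, and let $\tilde{\mathcal D}$ consist of the one-point data sets $D_y=((0,y))$ with $|y|\le1$. This kernel map is admissible. Suppose that $g$ is comparable to a polynomial. Since $A(D_y)$ is affine in $y$, Lem B.4 applies to $y\mapsto\tilde k(D_y)(0,0)$. An approximation with error $\varepsilon$ therefore requires $1-\varepsilon\le C_g\varepsilon$, which fails for small $\varepsilon$. ∎

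Shallow GNPs are exactly equivariant under translations by $Z_h$. Applying the theorem to $\tilde{\mathcal D}+[0,1]^d$ and $W+[0,1]^d$ therefore gives the error bound for all simultaneous translates of the data and the targets.

**Cor D.1 (The Training Objective):** Let $f$ be a stationary process with continuous paths and finite variance, observed under independent $\mathcal N(0,\sigma^2)$ noise with $\sigma^2>0$. Let $P_{\mathbf x}\pi_f(D)$ be the posterior law of new noisy observations at $\mathbf x\in\mathcal X^n$. Let $p(D)$ and $p(\mathbf x)$ have compact support. For all $r,\varepsilon>0$, there are a constant $b$ and two shallow GNPs $\tilde k,\tilde k'$, with head $t_+$ and radius $r$, with the following property. The Gaussian prediction map $\pi$ with mean $\tilde k'(D)(x,x)-b$, covariance $\tilde k(D)$, and noise variance $\sigma^2$ brings

$$
\mathbb E_{p(D)p(\mathbf x)}\big[\operatorname{KL}(P_{\mathbf x}\pi_f(D),\,P_{\mathbf x}\pi(D))\big]
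$$

within $\varepsilon$ of its infimum over all Gaussian prediction maps.

**Proof.** The posterior is obtained by weighting the prior with

$$
\ell_D=\exp\Big(-\frac1{2\sigma^2}\sum_i(y_i-f(x_i))^2\Big)\in(0,1]
$$

and normalising. This weight is almost surely continuous in $D$. The map $x\mapsto f(x)$ is continuous in $L^2$, since it is almost surely continuous and has constant norm. Hence the posterior mean $m$ and posterior covariance $k$ are jointly continuous. They are equivariant by stationarity. Expanding the square shows that the normalised weight depends only on $\mu(D)$, so $k$ is admissible.

Choose $b$ such that $m+b\ge0$ on the relevant compact set. Then

$$
k'(D)(x,x')=\sqrt{(m(D)(x)+b)_+}\ \sqrt{(m(D)(x')+b)_+}
$$

is also an admissible kernel map. Approximate $k$ and $k'$ using Thm D.1.

Let $\nu$ have a bounded density and finite second moments, and let $\mathcal N(\nu)$ be the Gaussian with the same mean and covariance. For every non-degenerate Gaussian $\gamma$,

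$$
\operatorname{KL}(\nu,\gamma)=\operatorname{KL}(\nu,\mathcal N(\nu))+\operatorname{KL}(\mathcal N(\nu),\gamma)
$$

(Bruinsma et al., 2021, App B). The excess objective is therefore an expected divergence between two Gaussians. Their means and covariances are uniformly close, and both covariances are at least $\sigma^2I$. The excess thus tends to zero with the approximation error. ∎

## Appendix E. Conditioning and Locality

It is classical that noiseless Gaussian conditioning projects onto the orthogonal complement of the observed features; Miani et al. (2024) give a recent application. The next result shows that $\Pi^{\mathrm{psd}}$ obtains this projection directly from the GNP's channels.

**Prop E.1 (Conditioning with Two Weights):** Let $g=t_+$, $s=1$, and $A(D)=I-\sigma^{-2}H_0(D)$. Put $G_{ij}=\langle\psi_{x_i},\psi_{x_j}\rangle$ and $b(x)_i=\langle\psi_{x_i},\chi_x\rangle$. For every $D\in\mathcal D$,

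$$
\tilde k(D)(x,x')=\langle\chi_x,\chi_{x'}\rangle-b(x)^{\mathsf T}(G\vee\sigma^2)^{-1}b(x').
$$

**Proof.** Let $\Psi$ have columns $\psi_{x_i}$, so that $H_0=\Psi\Psi^{\mathsf T}$ and $G=\Psi^{\mathsf T}\Psi$. For $\lambda\ge0$, we have $(1-\lambda/\sigma^2)_+=1-\lambda/(\lambda\vee\sigma^2)$. The singular value decomposition of $\Psi$ then gives $A(D)_+=I-\Psi(G\vee\sigma^2)^{-1}\Psi^{\mathsf T}$. ∎

Taking $\chi=\psi$ gives (3). If $\psi$ is EQ, then $h^dk_0$ converges to an EQ kernel as $h\to0$.

For exact noisy conditioning, let $\beta\colon\mathbb Z\to\mathbb R$ be nonzero and finitely supported. Consider the stationary GP on $\mathbb Z$ with covariance $k_\beta(x,x')=\sum_z\beta(z-x)\beta(z-x')$. Take $h=\frac12$, and let $\psi=\chi=\beta$ on $\mathbb Z$. On $\mathbb Z+\frac12$, let both vanish, except that $\psi(\frac12)=\sigma$. Interpolate linearly between grid points.

For distinct integer inputs, $G=k_\beta(\mathbf x,\mathbf x)+\sigma^2I$, so $G\vee\sigma^2=G$. At integer targets, $b(x)=k_\beta(\mathbf x,x)$ and $\langle\chi_x,\chi_{x'}\rangle=k_\beta(x,x')$. Prop E.1 then gives the exact posterior covariance under noise variance $\sigma^2$, for any number of observations.

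We finish by comparing the range of the two heads. The second part below uses the standard polynomial argument for functions of banded matrices (Benzi and Golub, 1999). All distances are in $\ell^\infty$.

**Prop E.2 (Range of Dependence):** Suppose that $\psi$ and $\chi$ are supported in $[-r,r]^d$.

(i) On a finite grid, let $A(D)$ be the output of any CNN whose output pixels depend only on input pixels within distance $r$. Then $\langle\chi_x,A(D)A(D)^{\mathsf T}\chi_{x'}\rangle$ does not depend on observations farther than $3r$ from both $x$ and $x'$.

(ii) Consider a shallow GNP with head $t_+$ and radius $r$. Let $m\ge1$ be an integer, and let $D$ and $D'$ differ only in observations farther than $4rm$ from $x$. Then

$$
|\tilde k(D)(x,x')-\tilde k(D')(x,x')|\le\frac{s\,\|\chi_x\|\,\|\chi_{x'}\|}{m}\,\max\big(\|A(D)\|,\|A(D')\|\big).
$$

**Proof.** (i) The expression uses only the rows of $A(D)$ within $r$ of $x$ or $x'$. These rows use only the rows of the channels within $2r$ of those targets, which in turn use only observations within $3r$.

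(ii) The entries of $A(D)$ and $A(D')$ vanish when $|z-z'|>4r$. Their difference has nonzero columns only within $2r$ of the observations in which $D$ and $D'$ differ. By induction, $A(D)^j\chi_x=A(D')^j\chi_x$ for $j\le m$.

Let $b$ be the larger of the two norms. Truncating the Chebyshev series of $|t|$ gives a polynomial $p$ of degree at most $m$ with $|t_+-p(t)|\le b/(\pi m)$ on $[-b,b]$. Since $p(A(D))\chi_x=p(A(D'))\chi_x$, the two outputs differ by at most $2sb\,\|\chi_x\|\|\chi_{x'}\|/(\pi m)$. ∎
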